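\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\tp}{^\top}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{examples}{Problem}
\newtheorem{cond}{Condition}
\newtheorem{defin}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumpt}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{The Price of the Multipliers: Optimal Proximal Complexity of Nonsmooth Optimization over the Stiefel Manifold for Every Number of Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
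\maketitle

\begin{abstract}
Proximal gradient methods for composite problems with orthogonality constraints reach an $\eps$-stationary point in $O(\eps^{-2})$ iterations. Unless the Lagrange multiplier has a closed form, each iteration contains an inner loop that searches for it, and the known bounds on this loop grow with the accuracy. We determine the cost of the search. For $n\times p$ variables with $n$ large, the deterministic complexity of descending to an $\eps$-stationary point is
\[
\Theta\big(\eps^{-2}\min\{p^2,\eps^{-1}\}\big)
\]
proximal calls, for every $p$ and without logarithmic factors. The upper bound comes from a penalty-free infeasible method that carries a set of nearly optimal multipliers from one iteration to the next. For every convex Lipschitz regularizer it needs $O(p^2)$ inner steps per iteration on average, at any accuracy. A single-loop variant with explicit rank-one updates keeps the order $\eps^{-2}$ for fixed $p$. The lower bound forces every deterministic algorithm to search the same multiplier space anew $\Omega(\eps^{-2})$ times.
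\end{abstract}

\section{Introduction}

\subsection{Problem description}
We study the problem
\begin{equation}\tag{COS}\label{COS}
\min_{X\in\R^{n\times p}}\ F(X):=f(X)+r(X)\qquad\text{s.t.}\quad X\tp X=I_p,
\end{equation}
whose feasible set is the Stiefel manifold $\St$.

\begin{assumpt}[blanket assumption]\label{A}
On $\ca D:=\{X:\norm{X}_2\le2\}$, the function $f$ is differentiable, $\norm{\nabla f}\le1$, and $\nabla f$ is $1$-Lipschitz. The function $r$ is convex and $1$-Lipschitz on $\R^{n\times p}$.
\end{assumpt}

This is the setting of Xiao, Liu and Yuan \cite{XLY} after $F$ has been divided by a constant. The function $r$ is accessed through \emph{proximal calls}. For any $Q$ and any $\lambda>0$, one call returns
\[
Y=\prox_{\lambda r}(Q):=\arg\min_Z\Big\{r(Z)+\frac1{2\lambda}\norm{Z-Q}^2\Big\}\quad\text{and}\quad r(Y).
\]
Two examples show the role of the multiplier $\Lambda$ in the stationarity condition $X\Lambda\in\nabla f(X)+\partial r(X)$. In both, $f(X)=-\frac12\mathrm{tr}(X\tp LX)$ for a covariance matrix $L$.

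\begin{examples}[Row-sparse PCA]\label{P1}
Let $r(X)=\sum_i\mu_i\norm{X_{i\cdot}}$. Then $X\tp\partial r(X)$ is a singleton, so $\Lambda$ is an explicit function of $X$.
\end{examples}

\begin{examples}[Sparse PCA]\label{P2}
Let $r(X)=\mu\sum_{i,j}|X_{ij}|$. For $p\ge2$ the set $X\tp\partial r(X)$ need not be a singleton, and $\Lambda$ has to be searched for.
\end{examples}

\subsection{Existing methods}
ManPG \cite{CMSZ} minimizes a proximal model of $F$ over a tangent space in each iteration. The method SLPG of \cite{XLY} does so at infeasible points, without orthonormalization or a penalty parameter. Both need $O(\eps^{-2})$ outer iterations. SLPG skips the inner loop for smooth problems and for Problem~\ref{P1}. Otherwise it runs a fixed-point iteration on $\Lambda$, at one proximal call per step. The experiments in \cite{XLY} use at most ten warm-started steps, but the analysis gives no such bound.

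One line of work bounds the inner cost by solving each dual subproblem from scratch. Accelerated gradient methods lead to a total of order $\eps^{-3}$, up to logarithms \cite{DP,ZYMX}. With $m$ constraints, a cutting-plane method takes $O(m\log(1/\eps))$ steps per subproblem; see Xu \cite{Xu} and Zuo, Lin, Liu and Xu \cite{ZLLX}. For \eqref{COS} this approach gives $O(p^2\eps^{-2}\log(1/\eps))$ calls. It is the closest precursor of our upper bound.

A second line uses single-loop primal-dual methods. For a weaker KKT criterion, which allows a constraint violation of order $\eps$, the bounds are $O(\eps^{-3})$ \cite{ZDLS} and $O(\eps^{-5/2})$ \cite{LDHC}. Si, Deng and Huang \cite{SDH} obtain $O(\eps^{-2})$ under a normal compatibility condition, which holds for Problem~\ref{P1} but fails for Problem~\ref{P2} when $p\ge2$. Without extra conditions, ADMM on the Stiefel manifold can fail to converge for all large fixed penalties \cite{ADMM}.

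As for lower bounds, Hamaguchi, Marumo and Takeda \cite{HMT} prove that $\Omega(\eps^{-2})$ proximal calls are needed in Euclidean composite optimization, even for quadratic $f$. Liu, Lin and Xu \cite{LLX} give bounds in terms of the condition number of affine constraints, and \cite{WGY} treats nonconvex-concave minimax problems. These results do not identify the cost of a given number of well-conditioned constraints.

\subsection{Motivation}
The optimal multiplier need not be unique, and it can jump when $X$ moves slightly. The previous multiplier may therefore be far from the next one. The set of \emph{nearly} optimal multipliers behaves much better. If the tolerance is comparable to the squared step length, the new set lies in a dilation of the old one by a constant factor. A cut removes a constant fraction of the volume of an enclosing body, and a dilation in dimension $m$ multiplies the volume by $e^{O(m)}$. So $O(m)$ cuts should pay for one outer iteration.

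\subsection{Contributions}
We propose a multiplier-tracking proximal gradient method (MTPG) based on this observation. Its first $N$ iterations use $O(p^2N)$ proximal calls, apart from a start-up term (Theorem~\ref{T1}). Thus an inner loop whose average length is independent of the accuracy suffices for \emph{every} regularizer. The method finds an $\eps$-solution with $O(\eps^{-2})$ gradients and $O(p^2\eps^{-2})$ proximal calls (Theorem~\ref{T3}). An explicit single-loop variant needs $O(p^4\log p\cdot\eps^{-2})$ steps, which removes the compatibility condition of \cite{SDH} at the price of a factor depending only on $p$. For semialgebraic data, including Problem~\ref{P2}, the whole sequence converges (Theorem~\ref{T2}).

We then show that the factor $p^2$ is necessary. Every deterministic algorithm needs $\Omega(\eps^{-2}\min\{p^2,\eps^{-1}\})$ proximal calls, even if $f$ is a known quadratic (Theorem~\ref{T4}). Tracking is therefore optimal for $p^2\le1/\eps$, and accelerated inner solves are optimal beyond that threshold.

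\subsection{Notations and Organization}
We write $\norm\cdot$ for the Frobenius norm and $\norm\cdot_2$ for the spectral norm. The space $\Sym$ of symmetric $p\times p$ matrices has dimension $m=p(p+1)/2$, and $\Phi(A)=(A+A\tp)/2$. The starting point is $X_0\in\St$, the optimal value is $F_{\min}$, and $\Delta=F(X_0)-F_{\min}$. Sums of sets are Minkowski sums. From Section 2 on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Section 2 describes the methods and Section 3 analyzes them. Section 4 proves the lower bound, and Section 5 concludes.

\section{Algorithm Description}

\subsection{Preliminary}
Let $C(X)=\frac12(X\tp X-I_p)$, and let $E_X(Y)=C(X)+\Phi(X\tp(Y-X))$ be its linearization. Then
\begin{equation}\label{CE}
C(Y)=E_X(Y)+\tfrac12(Y-X)\tp(Y-X).
\end{equation}
Comparing singular values shows that the polar factor $\ca P(Y)\in\St$ satisfies
\begin{equation}\label{polar}
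\norm{\ca P(Y)-Y}\le2\norm{C(Y)}.
\end{equation}
We fix
\[
\eta=\tfrac1{100},\qquad \ca X=\{X:\norm{C(X)}\le\eta\},\qquad \ca B=\{\Lambda\in\Sym:\norm\Lambda\le4\}.
\]
Every $X\in\ca X$ has full column rank and $\norm X_2\le1.01$. For such $X$, consider the subproblem
\begin{equation}\label{sub}
v(X):=\min_{Y:\,E_X(Y)=0}\ 2\eta\big[f(X)+\inner{\nabla f(X),Y-X}+r(Y)\big]+\norm{Y-X}^2 .
\end{equation}
Let $Y^*(X)$ be its solution and put $d(X)=\norm{Y^*(X)-X}$. At a feasible point, \eqref{sub} is the tangential subproblem of \cite{CMSZ,XLY}, and $d(X)/\eta$ is their stationarity measure. At an infeasible point we keep the term $C(X)$ in the constraint, which makes a separate normal step unnecessary. We have $d(X)=0$ exactly when $X$ is a feasible stationary point.

\begin{defin}\label{D}
A point $X\in\St$ is an \emph{$\eps$-solution} if $d(X)/\eta\le\eps$ and $F(X)\le F(X_0)+\eps$.
\end{defin}

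\begin{rmk}
The second requirement excludes methods that become stationary by climbing towards a maximizer, which is possible on a compact manifold.
\end{rmk}

We use three classical facts about a convex body $K$ in an $m$-dimensional Euclidean space.
\begin{itemize}
\item[(F1)] A half-space whose boundary passes through the centroid of $K$ contains at most a fraction $1-1/e$ of its volume \cite{Gr}.
\item[(F2)] $\vol(K-K)\le4^m\vol K$ \cite{RS}.
\item[(F3)] Let $m\ge2$, $K=\{\Lambda+H^{1/2}U:\norm U\le1\}$ with $H\succ0$, $G\ne0$ and $w=\inner{G,HG}^{1/2}$. The set $\{\Lambda'\in K:\inner{G,\Lambda'-\Lambda}\le w/(2m)\}$ lies in the shallow-cut ellipsoid \cite{BGT} given by
\begin{equation}\label{ell}
\Lambda^+=\Lambda-\frac{HG}{2(m+1)w},\qquad
H^+=\frac{4m^2-1}{4m^2-4}\Big(H-\frac{2m}{(m+1)(2m-1)}\frac{HG\otimes HG}{w^2}\Big).
\end{equation}
\end{itemize}

\subsection{Computing the step}
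The Lagrangian of \eqref{sub} is
\[
\ell_X(Y,\Lambda)=2\eta\big[f(X)+\inner{\nabla f(X),Y-X}+r(Y)-\inner{\Lambda,E_X(Y)}\big]+\norm{Y-X}^2 .
\]
One proximal call yields its minimizer in $Y$,
\[
Y_X(\Lambda)=\prox_{\eta r}\big(X-\eta\nabla f(X)+\eta X\Lambda\big).
\]
Define the dual gap and the sets of nearly optimal multipliers by
\[
g_X(\Lambda)=v(X)-\ell_X(Y_X(\Lambda),\Lambda),\qquad
\ca L_X(t)=\{\Lambda\in\ca B:g_X(\Lambda)\le t\}.
\]
Since $E_X$ maps onto $\Sym$, the subproblem has a multiplier $\Lambda^*(X)$. It satisfies $g_X(\Lambda^*(X))=0$ and $Y_X(\Lambda^*(X))=Y^*(X)$. We solve the subproblems to the following accuracy.

\begin{cond}\label{C}
We have $X_0\in\St$ and $0<\tau_0\le\eta^2/4$, and for all $k$,
\[
\norm{X_{k+1}-Y^*(X_k)}^2\le\tau_k,\qquad
\tau_{k+1}=\frac{\tau_k}2+\frac{b_k^2}{400},\qquad\text{where } b_k=\norm{X_{k+1}-X_k}.
\]
\end{cond}

Algorithm~\ref{Alg1} is the center-of-gravity method \cite{NY} with an accuracy certificate in the sense of \cite{NOR}. It also returns a body $K'$, obtained by relaxing its cuts.

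\begin{algorithm}[htbp]
\caption{Cutting the multiplier set}\label{Alg1}
\begin{algorithmic}[1]
\Require $X\in\ca X$, $0<\tau\le1/4$, and a convex body $K\supseteq\ca L_X(\tau)$.
\State Set $\omega_0\equiv+\infty$ and $j=0$.
\Repeat
\State Increase $j$ by one. Let $\Lambda_j$ be the centroid of $P_{j-1}=\{\Lambda\in K:\omega_{j-1}(\Lambda)\ge0\}$.
\State Compute $Y_j=Y_X(\Lambda_j)$ and $G_j=2\eta E_X(Y_j)$. Put $\omega_j(\Lambda)=\min_{i\le j}\inner{G_i,\Lambda_i-\Lambda}$.
\Until{$\max_K\omega_j\le\tau$}
\State Choose convex weights $\xi_i$ with $\sum_{i\le j}\xi_i\inner{G_i,\Lambda_i-\Lambda}\le\tau$ for all $\Lambda\in K$.
\State Return $\bar Y=\sum_i\xi_iY_i$ and $K'=\{\Lambda\in K:\omega_{j-1}(\Lambda)\ge-\tau\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm}
Algorithm~\ref{Alg2} dilates $K'$ and passes it to the next subproblem. Alternating cuts with enlargements is a familiar device in set-membership estimation \cite{Sch}. Here the enlargement is multiplicative, and no bound on the drift of the multiplier is assumed.

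\begin{algorithm}[htbp]
\caption{Multiplier-Tracking Proximal Gradient method (MTPG)}\label{Alg2}
\begin{algorithmic}[1]
\Require $X_0\in\St$ and $0<\tau_0\le\eta^2/4$. Set $K_0=\ca B$.
\For{$k=0,1,\dots$}
\State Run Algorithm~\ref{Alg1} on $(X_k,\tau_k,K_k)$ and call its output $(X_{k+1},K_k')$.
\State Set $b_k=\norm{X_{k+1}-X_k}$, $\ \tau_{k+1}=\tau_k/2+b_k^2/400$, $\ \rho_k=5+41b_k^2/\tau_k$.
\State Set $K_{k+1}=\ca B\cap\big(\rho_kK_k'-(\rho_k-1)K_k'\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A single-loop variant with explicit updates}
Centroids cost no proximal calls, but they are expensive to compute. For $p\ge2$, Algorithm~\ref{Alg3} uses ellipsoids instead. Each pass takes one proximal call, at most one gradient, and $O(np^2+p^4)$ arithmetic operations.

\begin{algorithm}[htbp]
\caption{Single-loop MTPG}\label{Alg3}
\begin{algorithmic}[1]
\Require $X=X_0$ and $\tau=\tau_0$ as above. Set $\Lambda=0$ and $H=16\,\mathrm{Id}_{\Sym}$.
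\Loop
\State Compute $Y=Y_X(\Lambda)$, $\ b=\norm{Y-X}$, $\ G=2\eta E_X(Y)$, $\ w=\inner{G,HG}^{1/2}$.
\If{$w>\tau$} \Comment{null step}
\State Update $(\Lambda,H)$ by \eqref{ell}.
\Else \Comment{serious step}
\State Set $\rho=5+41b^2/\tau$, then $H\gets(4m\rho)^2H$, $\ \tau\gets\tau/2+b^2/400$, $\ X\gets Y$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

For this variant, $(X_k,\tau_k)$ denotes the value of $(X,\tau)$ after $k$ serious steps.

\section{Global Convergence and Complexity of MTPG}

\subsection{Preliminary properties of the subproblems}

\begin{lem}\label{L1}
Let $X\in\ca X$, $Y^*=Y^*(X)$ and $\Lambda^*=\Lambda^*(X)$.
\begin{itemize}
\item[(i)] $\norm{\Lambda^*}\le3.1$, $d(X)\le6\eta$, and $Y_X(\Lambda)\in\ca D$ for $\Lambda\in\ca B$.
\item[(ii)] $g_X$ is convex, its gradient $2\eta E_X(Y_X(\Lambda))$ is $3\eta^2$-Lipschitz, and
\begin{equation}\label{gap}
\norm{Y_X(\Lambda)-Y^*}^2\le g_X(\Lambda)\le\norm{\Lambda-\Lambda^*}^2\qquad(\Lambda\in\Sym).
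\end{equation}
\item[(iii)] For $0<t\le1/4$, the set $\ca L_X(t)$ contains the ball of radius $\sqrt t$ about $\Lambda^*$. For $\alpha\ge1$, we have $\ca L_X(\alpha t)\subseteq\alpha\ca L_X(t)-(\alpha-1)\Lambda^*$.
\end{itemize}
\end{lem}

\begin{proof}
We have $Y_X(\Lambda)-X=\eta(X\Lambda-V)$ with $V\in\nabla f(X)+\partial r(Y_X(\Lambda))$, so $\norm V\le2$. For $\Lambda=\Lambda^*$, the equation $E_X(Y^*)=0$ reads
\[
\Lambda^*+2\Phi(C(X)\Lambda^*)=\Phi(X\tp V)-C(X)/\eta .
\]
Hence $0.98\norm{\Lambda^*}\le3.02$, and (i) follows.

The function $g_X$ is a supremum of affine functions with a unique maximizer, which gives convexity and the gradient formula. The proximal map is nonexpansive, so the gradient has Lipschitz constant $2\eta^2\norm X_2^2\le3\eta^2$. Strong convexity gives
\begin{equation}\label{sc}
\ell_X(Y,\Lambda)\ge v(X)-g_X(\Lambda)+\norm{Y-Y_X(\Lambda)}^2 .
\end{equation}
Since $\ell_X(Y^*,\Lambda)=v(X)$ for all $\Lambda$, the first inequality in \eqref{gap} follows. In particular $\Lambda^*$ minimizes $g_X$, and smoothness gives the second.

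The first claim of (iii) follows from (i) and \eqref{gap}. If $\Lambda\in\ca L_X(\alpha t)$, then $\Lambda^*+(\Lambda-\Lambda^*)/\alpha\in\ca L_X(t)$ by convexity, which is the second claim.
\end{proof}

\begin{lem}\label{L2}
Let $X,X'\in\ca X$, $Y\in\ca D$ and $\Lambda\in\ca B$. With $a=\norm{Y-X}$ and $b=\norm{X'-X}$,
\begin{gather}
0.95a^2\le\ell_X(Y,\Lambda)-2\eta\big[F(Y)-\inner{\Lambda,C(Y)}\big]\le1.05a^2,\label{model}\\
|\ell_{X'}(Y,\Lambda)-\ell_X(Y,\Lambda)|\le2.1ab+1.05b^2\le\tfrac14a^2+9b^2.\label{shift}
\end{gather}
\end{lem}

\begin{proof}
Let $\psi=\norm\cdot^2-2\eta[f-\inner{\Lambda,C}]$. The gradient of the subtracted term is $0.1$-Lipschitz on $\ca D$. The middle expression in \eqref{model} equals $B(Y,X):=\psi(Y)-\psi(X)-\inner{\nabla\psi(X),Y-X}$, which proves \eqref{model}. The identity
\[
B(Y,X')-B(Y,X)=B(X,X')+\inner{\nabla\psi(X)-\nabla\psi(X'),Y-X}
\]
and the bound $2.1ab\le0.15a^2+7.35b^2$ prove \eqref{shift}.
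\end{proof}

The next lemma is the key to the upper bound. It compares the dual gaps of two subproblems with an error that is \emph{quadratic} in the step lengths, however far apart their multipliers are.

\begin{lem}\label{L3}
For $X,X'\in\ca X$ and $\Lambda\in\ca B$,
\begin{equation}\label{stab}
g_X(\Lambda)+\norm{Y^*(X')-Y^*(X)}^2\le2g_{X'}(\Lambda)+2d(X)^2+36\norm{X'-X}^2 .
\end{equation}
In particular,
\begin{equation}\label{dlip}
d(X')\le2.5\,d(X)+7\norm{X'-X}.
\end{equation}
\end{lem}

\begin{proof}
Write $d=d(X)$, $b=\norm{X'-X}$ and $y=\norm{Y^*(X')-Y^*(X)}$. For $Y=Y_X(\Lambda)$, \eqref{gap} gives $\norm{Y-X}^2\le2g_X(\Lambda)+2d^2$. By \eqref{shift},
\[
v(X')-g_{X'}(\Lambda)\le\ell_{X'}(Y,\Lambda)\le v(X)-\tfrac12g_X(\Lambda)+\tfrac12d^2+9b^2 .
\]
Next apply \eqref{shift} and \eqref{sc} at $(Y^*(X'),\Lambda^*(X))$:
\[
v(X')=\ell_{X'}(Y^*(X'),\Lambda^*(X))\ge v(X)+y^2-\tfrac14(y+d)^2-9b^2\ge v(X)+\tfrac12y^2-\tfrac12d^2-9b^2 .
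\]
Subtracting proves \eqref{stab}. The choice $\Lambda=\Lambda^*(X')$ gives $y\le\sqrt2d+6b$, and $d(X')\le y+d+b$ gives \eqref{dlip}.
\end{proof}

\begin{lem}\label{L4}
As long as Condition~\ref{C} holds, $\norm{C(X_k)}\le3\eta/4$ and $\tau_k\le\eta^2/4$. Moreover, $\rho_k=5+41b_k^2/\tau_k$ satisfies
\begin{equation}\label{nest}
\ca L_{X_{k+1}}(\tau_{k+1})\subseteq\ca L_{X_k}(\rho_k\tau_k),\qquad
\prod_{k<N}\rho_k\le16400^N\,\frac{\tau_N}{\tau_0}.
\end{equation}
\end{lem}

\begin{proof}
Assume the first two bounds at index $k$. Then $b_k\le d(X_k)+\sqrt{\tau_k}\le7\eta$, so $\tau_{k+1}\le\eta^2/8+49\eta^2/400\le\eta^2/4$. Since $E_{X_k}(Y^*(X_k))=0$, \eqref{CE} gives
\[
\norm{C(X_{k+1})}\le1.01\sqrt{\tau_k}+b_k^2/2\le3\eta/4 .
\]
Let $\Lambda\in\ca L_{X_{k+1}}(\tau_{k+1})$. From \eqref{stab} and $d(X_k)^2\le2b_k^2+2\tau_k$ we get
\[
g_{X_k}(\Lambda)\le2\tau_{k+1}+4\tau_k+40b_k^2\le\rho_k\tau_k .
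\]
Finally $\rho_k\le16400\,\tau_{k+1}/\tau_k$, and the product telescopes.
\end{proof}

\subsection{The number of proximal calls}

\begin{lem}\label{L5}
Algorithm~\ref{Alg1} stops after finitely many calls, say $J$. Its output satisfies
\[
\norm{\bar Y-Y^*(X)}^2\le\tau,\qquad K'\supseteq\ca L_X(\tau),\qquad \vol K'\le2^m(1-1/e)^{J-1}\vol K .
\]
\end{lem}

\begin{proof}
By convexity,
\begin{equation}\label{cut}
\inner{G_i,\Lambda_i-\Lambda}\ge g_X(\Lambda_i)-g_X(\Lambda).
\end{equation}
So each set $R_j=\{\Lambda\in K:\omega_j(\Lambda)\ge-\tau\}$ contains $\ca L_X(\tau)$.

Suppose the test fails at step $j$, so that $\omega_j(\hat\Lambda)>\tau$ for some $\hat\Lambda\in K$. Then $G_1,\dots,G_j$ are nonzero. Concavity of $\omega_j$ gives $\frac12(\hat\Lambda+R_j)\subseteq P_j$. Thus $P_j$ is a convex body, and (F1) yields
\[
0<\vol\ca L_X(\tau)\le\vol R_j\le2^m\vol P_j\le2^m(1-1/e)^j\vol K .
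\]
This forces termination. It also bounds the volume of $K'=R_{J-1}$, the case $J=1$ being trivial.

The weights $\xi_i$ exist by the minimax theorem. Since $\Lambda^*(X)\in K$, \eqref{gap} and \eqref{cut} give
\[
\norm{\bar Y-Y^*(X)}^2\le\sum_i\xi_ig_X(\Lambda_i)\le\sum_i\xi_i\inner{G_i,\Lambda_i-\Lambda^*(X)}\le\tau .\qedhere
\]
\end{proof}

\begin{theo}\label{T1}
Under Assumption~\ref{A}, Algorithms~\ref{Alg2} and \ref{Alg3} generate infinite sequences satisfying Condition~\ref{C}. For every $N\ge1$, Algorithm~\ref{Alg2} computes $X_N$ with at most
\[
27\,mN+3\,m\log(1/\tau_0)
\]
proximal calls, and Algorithm~\ref{Alg3} with $O\big(m^2(N\log m+\log(1/\tau_0))\big)$ calls.
\end{theo}

\begin{proof}
\emph{Algorithm~\ref{Alg2}.} Suppose that $K_k\supseteq\ca L_{X_k}(\tau_k)$, as is the case for $k=0$. Lemma~\ref{L5} gives Condition~\ref{C} at index $k$ and $K'_k\supseteq\ca L_{X_k}(\tau_k)$. By \eqref{nest} and Lemma~\ref{L1}(iii), $K_{k+1}\supseteq\ca L_{X_{k+1}}(\tau_{k+1})$.

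For any $\Lambda\in K_k'$, convexity gives $K_{k+1}\subseteq\Lambda+\rho_k(K_k'-K_k')$. If iteration $k$ makes $J_k$ calls, then (F2) and Lemma~\ref{L5} give
\[
\vol K_{k+1}\le(8\rho_k)^m(1-1/e)^{J_k-1}\vol K_k .
\]
On the other hand, $\vol K_N\ge(\sqrt{\tau_N}/4)^m\vol K_0$ by Lemma~\ref{L1}(iii). Using \eqref{nest} and $4\sqrt{\tau_N}\le1$, we obtain
\[
\log\frac e{e-1}\cdot\sum_{k<N}(J_k-1)\le m\big(N\log131200+\log(1/\tau_0)\big).
\]
The bound follows, since $\log\frac e{e-1}>0.458$ and $\log131200<11.8$.

\emph{Algorithm~\ref{Alg3}.} We claim that the current ellipsoid always contains $\ca L_X(\tau/(2m))$. This holds initially. In a null step, every $\Lambda'$ in that set satisfies
\[
\inner{G,\Lambda'-\Lambda}\le g_X(\Lambda')\le\tau/(2m)<w/(2m),
\]
so (F3) preserves the claim. In a serious step, $g_X(\Lambda)\le\inner{G,\Lambda-\Lambda^*(X)}\le w\le\tau$, and \eqref{gap} gives Condition~\ref{C}. Apply \eqref{nest} and Lemma~\ref{L1}(iii) with $\alpha=2m\rho$. They place the new level set in the old ellipsoid dilated about its center by $2\alpha-1\le4m\rho$. The claim follows.

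A null step multiplies $\det H$ by
\[
\Big(1+\frac3{4(m^2-1)}\Big)^m\,\frac{1-z}{1+z}\le\exp\Big(\frac{27}{32m}-\frac1m\Big),\qquad z=\frac m{2m^2-1},
\]
where we used $m\ge3$. So it multiplies the volume by at most $e^{-1/(13m)}$. After $N$ serious steps and $J$ null steps, comparison of volumes gives
\[
\Big(\tfrac14\sqrt{\tau_N/(2m)}\Big)^m\le e^{-J/(13m)}\big((65600\,m)^N\tau_N/\tau_0\big)^m .
\]
Hence $J\le13m^2\big(N\log(65600\,m)+\log(\sqrt{2m}/\tau_0)\big)$. In particular, serious steps never cease.
\end{proof}

\subsection{Global convergence}
Our merit function is built from $v$, a constrained analogue of the forward-backward envelope \cite{TSP}. Its advantage is that $X_{k+1}$ only has to be close to $Y^*(X_k)$ in norm.

\begin{lem}\label{L6}
For $X,X'\in\ca X$ and $Z\in\St$,
\begin{gather}
v(X')\le v(X)-0.95\,d(X)^2+1.05\norm{X'-Y^*(X)}^2,\label{desc}\\
2\eta\max\{F(Y^*(X)),F_{\min}\}\le v(X)\le2\eta F(Z)+1.05\norm{Z-X}^2.\label{sand}
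\end{gather}
\end{lem}

\begin{proof}
Put $Y=Y^*(X)$ and $\Lambda'=\Lambda^*(X')$. We have $v(X')\le\ell_{X'}(Y,\Lambda')$ and $v(X)=\ell_X(Y,\Lambda')$. Applying \eqref{model} to both gives \eqref{desc}.

Applying \eqref{model} to $v(X)\le\ell_X(Z,\Lambda^*(X))$ gives the upper bound in \eqref{sand}. Also $v(X)=\ell_X(Y,0)\ge2\eta F(Y)+0.95\,d(X)^2$. By \eqref{CE} and \eqref{polar}, $\norm{\ca P(Y)-Y}\le d(X)^2$. As $F$ is $2$-Lipschitz on $\ca D$, we get $F(Y)\ge F_{\min}-2d(X)^2$, and the lower bound follows.
\end{proof}

\begin{theo}\label{T2}
Under Assumption~\ref{A} and Condition~\ref{C}, the sequence $h_k=v(X_k)+3\tau_k$ decreases, and
\begin{equation}\label{sum}
\sum_{k\ge0}\big(d(X_k)^2+\tau_k\big)\le5\eta\Delta+8\tau_0 .
\end{equation}
Every accumulation point of $\{X_k\}$ is a stationary point of \eqref{COS}. If $f$ and $r$ are semialgebraic, then $\{X_k\}$ converges.
\end{theo}

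\begin{proof}
Let $\sigma_k=(d(X_k)^2+\tau_k)^{1/2}$. Then $b_k^2\le2\sigma_k^2$, so $\tau_{k+1}\le\tau_k/2+\sigma_k^2/200$. Together with \eqref{desc}, this gives
\begin{equation}\label{merit}
h_k-h_{k+1}\ge0.4\,\sigma_k^2 .
\end{equation}
By \eqref{sand}, $h_0\le2\eta F(X_0)+3\tau_0$ and $h_k\ge2\eta F_{\min}$. This proves \eqref{sum}. By \eqref{dlip}, $d$ vanishes at every accumulation point.

The last claim follows from the usual \L ojasiewicz argument. With $Y$ and $\Lambda'$ as in the proof of Lemma~\ref{L6}, \eqref{shift} gives
\[
v(X')-v(X)\le2.1\,d(X)\norm{X'-X}+1.05\norm{X'-X}^2 .
\]
So $v$ is locally Lipschitz in the interior of $\ca X$, and its Fr\'echet subgradients at $X$ have norm at most $2.1\,d(X)$. By \eqref{dlip}, its limiting subgradients have norm at most $6\,d(X)$.

The function $\Psi(X,s)=v(X)+3s^2$ is semialgebraic. It equals $h_\infty=\lim h_k$ on the compact limit set of $(X_k,\sqrt{\tau_k})$. By \cite{BDL} and a finite covering, there are $\vartheta\in(0,1)$ and $c>0$ such that $\mathrm{dist}(0,\partial\Psi)\ge c|\Psi-h_\infty|^\vartheta$ near this set. Hence $6\sigma_k\ge c(h_k-h_\infty)^\vartheta$ for large $k$. Concavity and \eqref{merit} give
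\[
(h_k-h_\infty)^{1-\vartheta}-(h_{k+1}-h_\infty)^{1-\vartheta}\ge\tfrac1{15}c(1-\vartheta)\,\sigma_k .
\]
Thus $\sum_kb_k\le\sqrt2\sum_k\sigma_k<\infty$.
\end{proof}

\subsection{Orthonormalization as post-process}

\begin{theo}\label{T3}
Let Assumption~\ref{A} hold, let $0<\eps\le1$, and take $\tau_0=(\eta\eps/400)^2$. Under Condition~\ref{C}, let $k$ be the first index with $\tau_{k+1}\le\tau_0$. Then $k=O(1+\Delta\eps^{-2})$, and $\ca P(X_k)$ is an $\eps$-solution.

If $\Delta\le1$, an $\eps$-solution can therefore be found with $O(\eps^{-2})$ gradients and
\[
O\big(\eps^{-2}\min\{p^2,\eps^{-1}\}\big)
\]
proximal calls. Algorithm~\ref{Alg2} uses $O(p^2\eps^{-2})$ calls, and Algorithm~\ref{Alg3} uses $O(p^4\log p\cdot\eps^{-2})$.
\end{theo}

\begin{proof}
We have $\tau_i\ge\tau_0$ for $i\le k$, so \eqref{sum} bounds $k$. The stopping test gives $b_k\le20\sqrt{\tau_0}$ and $\tau_k\le2\tau_0$. Hence $d:=d(X_k)\le22\sqrt{\tau_0}$.

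The constraint in \eqref{sub} gives $\norm{C(X_k)}\le1.01d$, so $\hat X=\ca P(X_k)$ satisfies $\norm{\hat X-X_k}\le2.02d$. By \eqref{dlip}, $d(\hat X)\le17d\le\eta\eps$. By \eqref{sand} and $v(X_k)\le h_0$,
\[
F(\hat X)\le F(Y^*(X_k))+6.04d\le F(X_0)+\frac{3\tau_0}{2\eta}+6.04d\le F(X_0)+\eps .
\]
Theorem~\ref{T1} now gives the counts for Algorithms~\ref{Alg2} and \ref{Alg3}.

The remaining bound $O(\eps^{-3})$ comes from accelerated inner solves, as in \cite{DP,ZYMX}. Started from $\Lambda=0$, the accelerated gradient method \cite{BT} achieves $g_{X_i}(\Lambda)\le2\cdot3\eta^2\cdot3.1^2/(j+1)^2$ after $j$ steps. This is at most $\tau_0$ for some $j=O(1/\eps)$. By \eqref{gap}, $X_{i+1}=Y_{X_i}(\Lambda)$ then satisfies Condition~\ref{C} for $i\le k$.
\end{proof}

\section{A Matching Lower Bound}

In this section an algorithm is any deterministic procedure that knows $n,p,\eps,X_0$ and $f$, makes adaptive proximal calls with arbitrary $(Q,\lambda)$, and returns a point. We use the resisting-oracle method of Nemirovski and Yudin \cite{NY}. Hiding a chain along orthogonal directions follows \cite{WS,CDHS}, and fixing one signed coordinate per query also goes back to \cite{NY}. The difficulty here is that $\Omega(\eps^{-2})$ stages must share $O(p^2)$ normal directions, all known to the algorithm, and no query may reveal a later stage.

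\subsection{The hard instances}
Let $\kappa\in(0,1/10]$ be a small absolute constant, fixed in Lemma~\ref{L8}. For $0<\eps\le\kappa^2/2$, set
\[
u=\frac\eps\kappa,\quad T=\Big\lfloor\frac{\kappa^2}{u^2}\Big\rfloor,\quad
M=\min\Big\{\frac{p(p-1)}2+1,\Big\lfloor\frac\kappa u\Big\rfloor\Big\},\quad
\beta=\frac u{2\sqrt M},\quad\gamma=\frac{u^2}{64}.
\]
Assume $n\ge p+2TM$, and let $X_0$ consist of the first $p$ columns of $I_n$. We use two orthogonal subspaces of $\R^{n\times p}$:
\begin{itemize}
\item $\ca H$ consists of the matrices supported on the entries $(i,1)$ with $i>p$. We write $x(X)$ for the projection of $X$ onto $\ca H$.
\item $\ca N$ consists of the matrices supported on the block $\{2,\dots,p\}^2$ and symmetric there.
\end{itemize}
Fix orthonormal $N_1,\dots,N_{M-1}\in\ca N$. On their span, let $\norm\cdot_1$ be the $\ell_1$ norm of the coordinates, and let $\ca O=\{s:\norm s_1\le\beta\}$. If $M=1$, then $\ca O=\{0\}$.

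The indices $j=1,\dots,TM$ form $T$ \emph{stages}, and $j$ belongs to stage $t(j)=\lceil j/M\rceil$. The last index of a stage is its \emph{goal}, and the others are \emph{decoys}. Put $a_j=u$ for goals and $a_j=2\beta$ for decoys. An instance is specified by
\begin{itemize}
\item orthonormal $U_1,\dots,U_{TM}\in\ca H$;
\item points $s_j\in\ca A_j$. For a goal, $\ca A_j=\{0\}$. For a decoy, $\ca A_j$ consists of all $\pm\beta N_i$ such that $N_i$ has not been used by an earlier decoy of the same stage.
\end{itemize}
Let $x_j=2\sum_{i<j}a_iU_i+a_jU_j$. Each index $j$ contributes the following pairs of a point and a cost:
\[
\text{the \emph{cheap atom} }\big(x_j+s_j,\ t(j)\gamma\big),\qquad
\text{the \emph{dear atoms} }\big(x_j+s,\ (t(j)+1)\gamma\big),\quad s\in\ca O .
\]
Let $\ca G$ be the convex hull of all atoms, and let $\Pi$ set the $(1,1)$ entry of a matrix to zero. Define
\begin{equation}\label{inst}
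f(X)=-\tfrac14\norm{x(X)}^2,\qquad
r(X)=\min_{(z,c)\in\ca G}\big\{c+\norm{\Pi(X-X_0)-z}\big\}.
\end{equation}
The concave function $f$ draws the iterates along the chain. The cheap atoms of the decoys lie off the manifold and conceal the goal, while the dear atoms conceal all later stages.

Assumption~\ref{A} holds. Since $\sum_ja_j^2\le2Tu^2\le2\kappa^2$, every $(z,c)\in\ca G$ has $\norm z\le3\kappa$ and $c\ge0$. Also $F(X_0)\le\norm{x_1}+2\gamma\le\kappa$ and $F_{\min}\ge-1/4$, so $\Delta\le1$.

When an element of $\ca G$ is written as a convex combination of atoms, $w_j$ denotes the total weight at index $j$, and $\theta_j\le w_j$ the weight of its cheap atom.

\subsection{One call reveals one index}

\begin{lem}\label{L7}
For every algorithm there is an instance \eqref{inst} on which it either makes at least $(T-1)M$ calls or returns a point orthogonal to $U_{(T-1)M}$.
\end{lem}

\begin{proof}
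Consider a query $(Q,\lambda)$ and put $q=\Pi(Q-X_0)$. Eliminating the proximal variable leaves the problem
\begin{equation}\label{hub}
\min_{(z,c)\in\ca G}\ c+\chi(\norm{q-z}),\qquad
\chi(y)=\begin{cases}y^2/(2\lambda),&y\le\lambda,\\ y-\lambda/2,&y>\lambda.\end{cases}
\end{equation}
Any minimizer $(z^*,c^*)$ determines the answer. With $\lambda'=\max\{\lambda,\norm{q-z^*}\}$, the answer is $Y=Q-\lambda(q-z^*)/\lambda'$ and $r(Y)=c^*+\lambda'-\lambda$. The objective in \eqref{hub} is convex and differentiable. So $(z^*,c^*)\in\ca G$ is optimal exactly when the affine function
\[
\varphi(z,c)=\lambda'(c-c^*)-\inner{q-z^*,z-z^*}
\]
is nonnegative on all atoms.

We fix $(U_k,s_k)$ at the $k$-th query. Choose $U_k$ orthogonal to $U_1,\dots,U_{k-1}$ and to the first $k$ query points. For each candidate $s_k\in\ca A_k$, solve \eqref{hub} over the hull of the atoms of index at most $k$. Select a candidate with the \emph{smallest} optimal value, and answer according to its minimizer $(z^*,c^*)$. Fix weights $w_j,\theta_j$ that represent this minimizer.

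We show that the answer remains correct for every continuation in which the later $U_j$ are orthogonal to $Q$. We know that $\varphi\ge0$ on atoms of index at most $k$. For $j>k$, the matrix $x_j-x_k$ equals $a_kU_k$ plus a combination of later directions. It is orthogonal to $q$, and its inner product with $z^*$ is $w_ka_k^2$. Therefore
\begin{equation}\label{later}
\varphi(x_j+s,c)=\varphi(x_k+s,c)+w_ka_k^2 .
\end{equation}
If an atom of index $j$ costs at least $(t(k)+1)\gamma$, compare it with the dear atom of index $k$ that has the same $s$. Then \eqref{later} shows that $\varphi\ge0$ on it.

The remaining atoms are the cheap ones with $j>k$ and $t(j)=t(k)$. In this case $k$ is a decoy and $s_j\in\mathrm{conv}\,\ca A_k$. By \eqref{later}, it suffices to prove
\begin{equation}\label{swap}
\varphi(x_k+s,\,t(k)\gamma)\ge-w_ka_k^2\qquad(s\in\ca A_k).
\end{equation}
If $\theta_k=0$, then $(z^*,c^*)$ is feasible for the candidate $s$. By our selection it is also optimal for that candidate, so the left side of \eqref{swap} is nonnegative.

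If $\theta_k>0$, then $(z^*+\theta_k(s-s_k),c^*)$ is feasible for the candidate $s$. Since $\chi$ is strictly increasing, our selection implies $\norm{q-z^*-\theta_k(s-s_k)}\ge\norm{q-z^*}$. Hence
\[
\inner{q-z^*,s-s_k}\le\tfrac12\theta_k\norm{s-s_k}^2\le w_ka_k^2 .
\]
Together with $\varphi(x_k+s_k,t(k)\gamma)\ge0$, this proves \eqref{swap}.

Stop when the algorithm returns or has made $(T-1)M$ calls. Choose the remaining $s_j\in\ca A_j$ arbitrarily. Choose the remaining $U_j$ orthogonal to all queries and to the output, if there is one. This is possible because $\dim\ca H\ge2TM$.
\end{proof}

\subsection{Every solution lies at the end of the chain}

\begin{lem}\label{L8}
If $\kappa$ is a sufficiently small absolute constant, no $\eps$-solution of an instance \eqref{inst} is orthogonal to $U_{(T-1)M}$.
\end{lem}

\begin{proof}
The constants in $O(\cdot)$ below do not depend on $\kappa$. Suppose that $X$ is such an $\eps$-solution, and let $Y=Y^*(X)$. By \eqref{CE} and \eqref{sand},
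\begin{equation}\label{near}
\norm{Y-X}\le\eps,\qquad\norm{Y\tp Y-I_p}\le\eps^2,\qquad
F(Y)\le F(Z)+53\norm{Z-X}^2\quad(Z\in\St).
\end{equation}
Let $(x^*+s^*,c^*)\in\ca G$ attain the minimum that defines $r(Y)$, where $x^*\in\ca H$ and $s^*\in\ca O$. Fix weights $w_j,\theta_j$ for it, and put
\[
R=\Pi(Y-X_0)-x^*,\qquad\zeta=\norm{R-s^*}.
\]
Thus $r(Y)=c^*+\zeta$.

\emph{Step 1: localization.} We have $r(X)\ge\norm{\Pi(X-X_0)}-3\kappa$ and $f(X)\ge-\frac14\norm{\Pi(X-X_0)}$. Since $F(X)\le\kappa+\eps$, it follows that $\norm{\Pi(X-X_0)}=O(\kappa)$. Hence $\norm R$ and $\zeta$ are $O(\kappa)$.

Let $R_2$ be the last $p-1$ columns of $R$, and $R_{22}$ its block $\{2,\dots,p\}^2$. The corresponding block of $Y\tp Y-I_p$ is $2\Phi(R_{22})+R_2\tp R_2$. So the projection of $R$ onto $\ca N$ has norm at most $(\eps^2+\norm R^2)/2$. Since $s^*\in\ca N$,
\[
\norm{s^*}\le\zeta+\tfrac12(\eps^2+\norm R^2),\qquad\norm R\le\zeta+\norm{s^*}.
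\]
As $\norm R\le1$, we conclude that
\begin{equation}\label{Rs}
\norm R+\norm{s^*}=O(\zeta+\eps^2).
\end{equation}

\emph{Step 2: comparison with feasible points.} For $x\in\ca H$ with $\norm x\le1/2$, let $Z(x)\in\St$ be $X_0+x$ with its $(1,1)$ entry replaced by $\mathrm{sign}(Y_{11})\sqrt{1-\norm x^2}$. The first column of $Y$ has squared norm $1+O(\eps^2)$. Therefore $\norm{Y-Z(x^*)}=O(\norm R+\eps^2)$, and
\[
\norm{X-Z(x)}=O(\zeta+\eps+\norm{x-x^*}).
\]
If $(x,c)\in\ca G$, then $F(Z(x))\le c-\frac14\norm x^2$. Also $\norm{x(Y)-x^*}\le\zeta$, so $F(Y)\ge c^*-\frac14\norm{x^*}^2+\zeta/2$. Insert these bounds in \eqref{near} and absorb the term $O(\zeta^2)$, using $\zeta=O(\kappa)$. For all $(x,c)\in\ca G$ with $x\in\ca H$, we obtain
\begin{equation}\label{loc}
\tfrac14\zeta\le c-c^*-\tfrac12\inner{x^*,x-x^*}+O(\eps^2+\norm{x-x^*}^2).
\end{equation}

The normal component of an element $(x+s,c)\in\ca G$ can be removed cheaply. For $s\neq0$, replace each of its atoms by the dear atom of the same index with normal component $-\beta s/\norm s_1$. This raises the cost by at most $\gamma$. Mixing the new element, with weight $\norm s_1/(\beta+\norm s_1)$, into the old one shows that
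\begin{equation}\label{remove}
(x,c')\in\ca G\quad\text{for some }c'\le c+\gamma\norm s_1/\beta .
\end{equation}
Apply this to $(x^*+s^*,c^*)$ and use \eqref{loc}. We get $\zeta=O(u^2)$, and then $\norm{s^*}=O(u^2)$ by \eqref{Rs}. Consequently
\begin{equation}\label{small}
\norm{s^*}_1/\beta\le2M\norm{s^*}/u=O(Mu)=O(\kappa).
\end{equation}
Let $\pi_t$ be the total weight of stage $t$. Since $X\perp U_{(T-1)M}$, we have $2u\pi_T\le\inner{x^*,U_{(T-1)M}}\le\eps+\zeta$. Hence $\pi_T=O(\kappa)$. From now on we may assume $\norm{s^*}_1\le\beta/4$ and $\pi_T\le1/16$.

\emph{Step 3: a descent direction.} We construct $(\tilde x,\tilde c)\in\ca G$ with $\tilde x\in\ca H$ and
\begin{equation}\label{dir}
\norm{\tilde x-x^*}\le4u,\qquad\tilde c-c^*-\tfrac12\inner{x^*,\tilde x-x^*}\le-\gamma/8 .
\end{equation}
We do so by moving each weight $w_j$ to the cheap atom of the goal of its own stage or of the next one. This moves $x_j$ by at most $4u$. In the basis $\{U_i\}$, both $x^*$ and every such displacement have nonnegative coordinates. Let $\theta=\sum_j\theta_j$, so that $c^*=\gamma\big(\sum_jw_jt(j)+1-\theta\big)$.

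If $\theta\le7/8$, move every weight to the goal of its own stage. Then $\tilde c-c^*=-\gamma(1-\theta)$ and $\inner{x^*,\tilde x-x^*}\ge0$, which gives \eqref{dir}.

If $\theta>7/8$, move the weight of stage $t$ to the goal of stage $\min\{t+1,T\}$. Then $\tilde c-c^*\le\gamma$. Put $W_t=\sum_{j\ge tM}w_j$. For $t<T$, the coordinate of $x^*$ along $U_{tM}$ is at least $uW_t$, and that of $\tilde x-x^*$ is at least $u\pi_t$. Thus
\begin{equation}\label{pull}
\inner{x^*,\tilde x-x^*}\ge u^2\Big(\sum_{t\le T}\pi_tW_t-\pi_T\Big).
\end{equation}
Let $\mu_t$ be the weight of the decoys of stage $t$, and $\nu_t$ the weight of their cheap atoms. These atoms use distinct $N_i$, and all other atoms have normal components in $\ca O$. Hence $\norm{s^*}_1\ge\nu_t\beta-(1-\nu_t)\beta$. It follows that $\nu_t\le5/8$ and $\mu_t\le\nu_t+1-\theta\le3/4$.

Draw indices $i,j$ independently with law $w$. The event $j\ge t(i)M$ has probability $\sum_t\pi_tW_t$. This event or its mirror image occurs unless $i$ and $j$ are decoys of the same stage. Therefore
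\[
2\sum_t\pi_tW_t\ge1-\sum_t\mu_t^2\ge\tfrac14 .
\]
Now \eqref{pull} gives $\frac12\inner{x^*,\tilde x-x^*}\ge u^2/32=2\gamma$, and \eqref{dir} follows.

\emph{Step 4: contradiction.} Mix $(\tilde x,\tilde c)$, with weight $\sqrt\kappa$, into $(x^*+s^*,c^*)$. Remove the normal component by \eqref{remove}, which costs $O(\kappa\gamma)$ by \eqref{small}. Then \eqref{loc}, \eqref{dir} and $\eps=\kappa u$ give
\[
0\le-\sqrt\kappa\,\gamma/8+O(\kappa u^2)=u^2\big(-\sqrt\kappa/512+O(\kappa)\big).
\]
This is false for small $\kappa$.
\end{proof}

\begin{theo}\label{T4}
There are absolute constants $c_0,\eps_0>0$ with the following property. Let $p\ge1$, $0<\eps\le\eps_0$ and $n\ge p+\eps^{-2}\min\{p^2,\eps^{-1}\}$. Suppose that a deterministic algorithm returns an $\eps$-solution of every instance of \eqref{COS} satisfying Assumption~\ref{A} and $\Delta\le1$. Then on some such instance it makes at least
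\[
c_0\,\eps^{-2}\min\{p^2,\eps^{-1}\}
\]
proximal calls. By Theorem~\ref{T3}, this order is exact.
\end{theo}

\begin{proof}
Fix $\kappa$ as in Lemma~\ref{L8} and put $\eps_0=\kappa^2/2$. The hypothesis on $n$ implies $n\ge p+2TM$. By Lemmas~\ref{L7} and \ref{L8}, the algorithm makes at least $(T-1)M$ calls on some instance \eqref{inst}. Finally, $T-1\ge\kappa^4/(2\eps^2)$ and $M\ge\min\{p^2/4,\kappa^2/(2\eps)\}$.
\end{proof}

\section{Conclusion}
When the multiplier of the orthogonality constraints has no closed form, searching for it multiplies the cost $\eps^{-2}$ by exactly $\min\{p^2,\eps^{-1}\}$, up to absolute constants. For fixed $p$, the inner loop need not lengthen as the accuracy increases, provided that a set of multipliers is carried between iterations. No deterministic method can lower the order $p^2$ of this overhead for general regularizers.

The lower bound concerns deterministic algorithms, large $n$, black-box regularizers and the criterion of Definition~\ref{D}. It leaves open the optimal dependence on $p$ for randomized methods, for the weaker KKT criterion, and for methods tailored to the $\ell_1$ norm. We have not optimized the constants or tested Algorithm~\ref{Alg3} numerically.

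\begin{thebibliography}{99}
\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.
\bibitem{BGT} R. G. Bland, D. Goldfarb, and M. J. Todd. The ellipsoid method: a survey. \emph{Oper. Res.}, 29:1039--1091, 1981.
\bibitem{BDL} J. Bolte, A. Daniilidis, and A. Lewis. The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17:1205--1223, 2007.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem{CMSZ} S. Chen, S. Ma, A. M.-C. So, and T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. \emph{SIAM J. Optim.}, 30:210--239, 2020.
\bibitem{DP} D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.}, 178:503--558, 2019.
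\bibitem{ADMM} Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.
\bibitem{Gr} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10:1257--1261, 1960.
\bibitem{HMT} H. Hamaguchi, N. Marumo, and A. Takeda. The $\Omega(\eps^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
\bibitem{LDHC} L. Li, K. Deng, J. Hu, and C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934, 2026.
\bibitem{LLX} W. Liu, Q. Lin, and Y. Xu. Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems. arXiv:2502.17770, 2025.
\bibitem{NOR} A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35:52--78, 2010.
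\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{RS} C. A. Rogers and G. C. Shephard. The difference body of a convex body. \emph{Arch. Math.}, 8:220--233, 1957.
\bibitem{Sch} F. C. Schweppe. Recursive state estimation: unknown but bounded errors and system inputs. \emph{IEEE Trans. Automat. Control}, 13:22--28, 1968.
\bibitem{SDH} W. Si, Z. Deng, and W. Huang. A single-loop Riemannian ADMM with $O(\eps^{-2})$ iteration complexity. arXiv:2612.03301, 2026.
\bibitem{TSP} A. Themelis, L. Stella, and P. Patrinos. Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. \emph{SIAM J. Optim.}, 28:2274--2303, 2018.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.
\bibitem{WGY} Q. Wu, Z. Gu, and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
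\bibitem{XLY} N. Xiao, X. Liu, and Y. Yuan. A penalty-free infeasible approach for a class of nonsmooth optimization problems over the Stiefel manifold. arXiv:2103.03514, 2021.
\bibitem{Xu} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
\bibitem{ZYMX} Z. Zheng, X. Yu, S. Ma, and L. Xue. A new inexact manifold proximal linear algorithm with adaptive stopping criteria. arXiv:2508.19234, 2025.
\bibitem{ZDLS} L. Zhu, W. Ding, S. Liu, and A. M.-C. So. Primal-dual methods for nonsmooth nonconvex optimization with orthogonality constraints. arXiv:2604.04130, 2026.
\bibitem{ZLLX} S. Zuo, Q. Lin, W. Liu, and Y. Xu. First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization. arXiv:2611.19887, 2026.
\end{thebibliography}
\end{document}
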